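# Selecting Low-Volume Keywords at Small Budget Density: The Optimal Approximation Rate under Unique Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A topic monitor for a tweet stream must choose at most $M$ keywords, of total volume at most $B$, that cover as many target tweets as possible. Li, Wang and Chang gave a greedy algorithm for this problem, and on general instances no efficient algorithm beats $1-1/e$ unless P = NP. We study instances in which both constraints admit a fixed rational fraction $c$ of the vocabulary, and no keyword uses more than a sufficiently small constant fraction of $B$. Tweets may have any length.

For every $c\in(0,1)$, we give a randomized polynomial-time algorithm that strictly beats the linear programming rate of Filmus, Schwartz and Smal. For every sufficiently small $c$, we come within any $\varepsilon>0$ of an explicit rate, and we show that this rate is optimal under the Unique Games Conjecture. When $1/c$ is a large integer, the optimal rate is $1-(1-c)^{1+1/c}$, whereas the best previous rate was $1-(1-c)^{1/c}$.

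## 1. INTRODUCTION

Applications that follow a topic on Twitter usually collect their data through keyword filters. Each filter has a cost, and so does each tweet that it returns. Li, Wang and Chang [15] therefore model keyword selection as maximum coverage under a cardinality constraint $M$ and a budget constraint $B$. Their main theorem states the rate $\frac{M}{|\mathcal O'_B|}(1-1/e)^2$ for a two-stage greedy algorithm, where $\mathcal O'_B$ is the output of the first stage. This is below $0.4$ whenever the second stage is needed.

The rate $1-1/e-\varepsilon$ is achievable [14], and the constant is optimal in general [6]. A better rate must therefore depend on the instance. A natural parameter is the *density* $c$, the fraction of the vocabulary that the constraints allow us to track. For the cardinality constraint alone, Filmus, Schwartz and Smal [7] use linear programming to obtain a rate $\rho_0(c)>1-1/e$. They beat this rate at the single density $c=1/2$. Two questions remain.

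- *Improvement*: can $\rho_0(c)$ be beaten at every density, and under both constraints?
- *Optimality*: what is the best possible rate at a given density?

We answer the first question for all rational densities, and the second for all small ones. Both algorithms assume that each keyword's volume is at most $\delta B$, for a constant $\delta>0$ depending on $c$ and the accuracy. This assumption is vacuous when only the cardinality constraint is present.

| Result | Rate when $1/c$ is an integer | Gain over $1-1/e$ as $c\to0$ |
|---|---|---|
| [14], both constraints | $1-1/e-\varepsilon$ | none |
| [7], cardinality only | $\rho_0(c)=1-(1-c)^{1/c}$ | $c/(2e)+O(c^2)$ |
| This paper, both constraints, small $c$ | $\rho_1(c)-\varepsilon$, where $\rho_1(c)=1-(1-c)^{1+1/c}$ | $3c/(2e)+O(c^2)$ |

Sec. 3 defines $\rho_0$ and $\rho_1$ at all densities.

**Tweet Covering** Density puts no restriction on tweet lengths, so a single rounding rule must serve all lengths at once. Sec. 4 gives two such rules. The first has a better guarantee than independent rounding at every length $p\ge2$. The second meets the bound imposed by pairwise independence at all large lengths simultaneously, even after part of the budget has been set aside.

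**Keyword Selection** Sec. 5 turns these rules into algorithms that respect both constraints (Theorem 5.3). It also shows that, under the Unique Games Conjecture, no rate above $\rho_1(c)$ is achievable for $c\le1/2$ (Theorem 5.1).

The results are theoretical. The running time is polynomial for fixed $c$ and $\varepsilon$, but its degree is large. We do not compute how small $c$ must be for the optimal rate.

## 2. RELATED WORK

Three lines of work are relevant: constrained coverage, coverage at a fixed density, and semidefinite rounding.

*Constrained coverage* is hard to approximate beyond $1-1/e$ [6]. Kulik, Shachnai and Tamir [14] reach $1-1/e-\varepsilon$ under any fixed number of budgets. If every element lies in at most $p$ sets, Ageev and Sviridenko [1] obtain $1-(1-1/p)^p$, and Anand and Lee [2] prove Unique Games hardness beyond $1-(1-\frac1{p-1})^p$ for $p\ge3$. Their proof rests on pairwise independence, as in [3]. Our hardness proof combines two of their instances. A proof of the Unique Games Conjecture [13] has recently been announced [16], but we keep it as an explicit hypothesis.

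*Coverage at a fixed density* is the subject of [7], the closest earlier work. Its algorithm mixes a linear programming solution with the uniform vector, and we reuse this idea. That paper also shows that, for rational $c$, beating $\rho_0(c)$ for general monotone submodular functions needs exponentially many queries [7, Theorem 1.4]. It separates coverage from that problem at $c=1/2$, with the rate $0.7533$. Our result gives a separation at every rational $c\in(0,1)$, although our gain at $c=1/2$ is smaller than theirs.

*Semidefinite rounding* under global constraints relies on conditioning to reduce correlations [5, 18] and on Gaussian rounding that preserves marginals [18]. See [4] for hardness in the case of graphs. Combining Gaussian and independent rounding appears in [9], and Karloff and Zwick [12] match a pairwise independence bound for Max 3-SAT. Our analysis uses Gaussian interpolation and comparison in the manner of Plackett, Slepian and Kahane [17, 19, 11].

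## 3. OVERVIEW

**Problem Abstraction** We follow the notation of [15]. Let $K$ be the candidate keywords, $R$ the target tweets, and $V(k)$ the set of all tweets containing keyword $k$. For $K'\subseteq K$, put
$$U(K')=\Big|R\cap\bigcup_{k\in K'}V(k)\Big|,\qquad P(K')=\sum_{k\in K'}|V(k)|.$$
The *length* of a tweet is the number of candidate keywords in it. We discard tweets of length zero and assume $R\ne\emptyset$.

**Keyword Selection Problem** *Maximize $U(K')$ subject to $|K'|\le M$ and $P(K')\le B$. An instance is $(c,\delta)$-dense if*
$$M\ge c|K|,\qquad B\ge cP(K),\qquad |V(k)|\le\delta B\quad\text{for all }k\in K.$$

An algorithm has rate $\rho$ if its output is always feasible and has expected value at least $\rho\cdot\mathrm{OPT}$. Taking $B$ very large recovers maximum coverage with $M\ge c|K|$.

**The Two Rates** Fix $c\in(0,1)$ and let $r=\lfloor1/c\rfloor$. For $j\in\{0,1\}$, $\ell\ge1$ and $\alpha\in[0,1]$, define
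$$\beta=\alpha c,\qquad \gamma=\frac{1-\alpha}{1-\beta},$$
$$F_{j,\ell}(\alpha)=\Big(1-\alpha c-\frac{1-\alpha}{\ell}\Big)^{\ell+j}=\big[(1-\beta)(1-\gamma/\ell)\big]^{\ell+j}.$$
Let $\alpha_j$ solve $F_{j,r}(\alpha)=F_{j,r+1}(\alpha)$, and set
$$\rho_j(c)=1-F_{j,r}(\alpha_j).$$
Then $\rho_0$ is the rate of [7]. If $c=1/r$, then $\rho_j(c)=1-(1-c)^{j+1/c}$.

LEMMA 3.1. *The root $\alpha_j$ is unique and lies in $(0,1)$. For every integer $\ell\ge1$, we have $1-F_{j,\ell}(\alpha_j)\ge\rho_j(c)$. As $c\to0$,*
$$\alpha_j=O(c),\qquad \rho_j(c)=1-\frac1e+\frac{(2j+1)c}{2e}+O(c^2).$$

PROOF. As functions of $\alpha$, $F_{j,r}$ is nondecreasing and $F_{j,r+1}$ is strictly decreasing. The former is smaller at $0$ and larger at $1$, which gives the unique root. For $\alpha\in(0,1)$,
$$\ln F_{j,\ell}=(\ell+j)\ln(1-\beta)-\sum_{k\ge1}\frac{\gamma^k}{k}\big(\ell^{1-k}+j\ell^{-k}\big)$$
is concave in $\ell$. At $\alpha_j$ it takes equal values at $r$ and $r+1$, so these are its maxima over the integers.

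Equating the two values and using $\gamma\le1$ gives, for small $c$,
$$\beta\le-\ln(1-\beta)\le\ln\frac{F_{j,r+1}(0)}{F_{j,r}(0)}=O(c^2).$$
Hence $\alpha_j=O(c)$. The expansion of $\rho_j$ follows from $F_{j,r}(0)\le1-\rho_j(c)\le F_{j,r+1}(0)$. □

**Rounding Rules** A relaxation will supply first and second moments $x_i,x_{ij}$ of the keywords' indicator variables, with a positive semidefinite covariance matrix. Put
$$\Gamma_{ij}=\frac{x_{ij}-x_ix_j}{\sqrt{x_ix_j}},$$
with $\Gamma_{ij}=0$ if $x_ix_j=0$. Throughout, $G$ is a standard Gaussian.

A *rule with parameter $\gamma$* consists of a number $\theta\in[0,1]$ and functions $a(x)\in[0,2]$ and $h(x,g)\in[0,1]$. We require, for some constant $\bar h$,
$$a(x)^2(1-x)\le1,\qquad \mathbb E\,h(x,G)=\gamma x,\qquad h(x,g)\le\bar hx.$$
The rule works in three steps.

1. Draw a centered Gaussian vector $Z$ with unit variances and covariances $C_{ij}=a(x_i)a(x_j)\Gamma_{ij}$ for $i\ne j$. It exists because $\Gamma\succeq0$ and $\Gamma_{ii}\le1-x_i$.
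2. Toss one coin. With probability $\theta$, set $h_i=h(x_i,Z_i)$ for all $i$. Otherwise set $h_i=\gamma x_i$ for all $i$.
3. Select each keyword $i$ independently with probability $h_i$.

After the rule, we *top up* by adding each keyword independently with probability $\beta$. Keyword $i$ is then selected with probability $\alpha c+(1-\alpha)x_i$. Density ensures that these probabilities satisfy both constraints whenever $x$ does.

## 4. TWEET COVERING PROBLEM

Consider one tweet, with keywords $1,\dots,p$. The relaxation describes a random subset $A\subseteq\{1,\dots,p\}$ with $x_i=\Pr[i\in A]$ and $x_{ij}=\Pr[i,j\in A]$. It credits the tweet with $z=\Pr[A\ne\emptyset]$. We compare $z$ with the probability that a rule covers the tweet, before the top-up.

### 4.1 Motivation

Let $A$ be the full set with probability $(p-1)^{-2}$, and a uniformly random singleton otherwise. Then $z=1$, all $x_i$ equal $1/(p-1)$, and the indicators are pairwise independent. Every rule covers this tweet with probability exactly
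$$1-\Big(1-\frac{\gamma}{p-1}\Big)^p.$$
Our aim is one rule for which this example is the worst case at every large length. It must respond to negative correlations strongly enough to reach this value, without losing too much on positive ones.

### 4.2 Preliminary

Write
$$s=\sum_ix_i,\qquad \sigma=s-z=\mathbb E(|A|-1)_+,\qquad m=s/p,\qquad v=\sum_i(x_i-m)^2.$$
We may assume $s>0$. Let $Q(t)=\mathbb E\prod_i(1-h(x_i,Z_i))$ when the off-diagonal covariances of $Z$ are $tC_{ij}$. The rule misses the tweet with probability
$$\bar Q=(1-\theta)Q(0)+\theta Q(1).$$
Since the second derivative of $\ln(1-y)$ is at most $-1$,
$$Q(0)=\prod_i(1-\gamma x_i)\le(1-\gamma m)^pe^{-\gamma^2v/2}.\tag{1}$$

We use two standard facts.

*Interpolation* [17, 19]. Let $Z^t$ be centered Gaussian with covariance $(1-t)C^0+tC^1$, where $C^0$ and $C^1$ have the same diagonal. For smooth $F$ with bounded derivatives,
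$$\frac{d}{dt}\mathbb EF(Z^t)=\frac12\sum_{i\ne j}(C^1_{ij}-C^0_{ij})\,\mathbb E\,\partial_i\partial_jF(Z^t).\tag{2}$$
Where the covariance is nonsingular, this also holds for bounded measurable $F$, with derivatives taken as distributions.

*Maximal correlation* [8]. For jointly Gaussian standard variables $Z_1,Z_2$,
$$|\operatorname{Cov}(f_1(Z_1),f_2(Z_2))|\le|\mathbb EZ_1Z_2|\sqrt{\operatorname{Var}f_1(Z_1)\operatorname{Var}f_2(Z_2)}.\tag{3}$$

Each rule will declare some keywords with $x_i>0$ *active*. Put $u_i=\sqrt{x_i}$ for these and $u_i=0$ for the others. Define
$$\iota=s-\sum_iu_i^2,\quad \Delta=s\sigma-\sum_{i\ne j}u_iu_jx_{ij},\quad N=\sum_{i\ne j}u_i^3u_j^3,\quad N_0=p(p-1)m^3.$$
The inequality $\Delta\ge0$ is a second-order union bound in the spirit of Hunter [10]. We also need to know what happens when it is nearly tight.

LEMMA 4.1.

*(a) We have $\Delta\ge\iota\sigma$ and $\sum_{i\ne j}x_{ij}^2\le2\sigma^2$. For some real $b_1$,*
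$$\sum_{i\ne j}(x_{ij}-b_1u_iu_j)^2\le8\sigma\Delta/s.$$

*(b) We have $N_0-\frac32mv-3ms\iota\le N\le N_0+sv+3m^2\iota$.*

PROOF. (a) Write $\Delta=\mathbb E\Delta_A$, where $\Delta_A=(|A|-1)_+s-\sum_{i\ne j\in A}u_iu_j$. Sets of size at most one contribute nothing to $\Delta$ or to any $x_{ij}$ with $i\neq j$.

Let $k=|A|\ge2$, and let $\psi$ be the angle between $u$ and $\mathbf 1_A$, with $\psi=\pi/2$ if $u=0$. By Cauchy–Schwarz,
$$\sum_{i\ne j\in A}u_iu_j\le\Big(1-\frac1k\Big)\Big(\sum_{i\in A}u_i\Big)^2=(k-1)(s-\iota)\cos^2\psi.$$
Thus $\Delta_A\ge(k-1)\max(\iota,s\sin^2\psi)$, which gives $\Delta\ge\iota\sigma$.

The off-diagonal part of $\mathbf 1_A\mathbf 1_A^\top$ has Frobenius norm at most $\sqrt2(k-1)$. Averaging over $A$ gives the second claim. The squared distance from $\mathbf 1_A\mathbf 1_A^\top$ to the span of $uu^\top$ is
$$k^2(1-\cos^4\psi)\le2k^2\sin^2\psi\le8(k-1)\Delta_A/s.$$
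The third claim follows by averaging the off-diagonal parts, using the triangle inequality and then Cauchy–Schwarz.

(b) Convexity gives $u_i^3u_j^3\ge m^3+\frac32m(u_i^2u_j^2-m^2)$. Also, $\sum_{i\ne j}u_i^2u_j^2\ge p(p-1)m^2-v-2s\iota$. Together these give the lower bound. For the upper bound,
$$N=\Big(\sum_i u_i^3\Big)^2-\sum_i u_i^6\le s\Big(\frac{s^2}p+v\Big)-\frac{(s-\iota)^3}{p^2}\le N_0+sv+3m^2\iota.\qquad\square$$

### 4.3 Sign Rule

The *sign rule* takes $\theta=1/6$, $a\equiv1$ and
$$h(x,g)=1-(1-\gamma x)(1-\gamma x\operatorname{sgn}g).$$
All keywords with $x_i>0$ are active, so $\iota=0$.

THEOREM 4.2. *For every $\gamma\in(0,1]$ and $p\ge2$, the sign rule satisfies*
$$1-\bar Q\ge z\Big[1-\Big(1-\frac\gamma p\Big)^p+\frac{\gamma^2}{500p}\Big].$$

PROOF. Put $q(y)=(1-\gamma y/p)^p$, so that $q(1)\ge1/4$. If $s\ge2$, then $Q(0)\le q(2)\le q(1)^2$, and
$$1-\bar Q\ge\tfrac56(1-q(1)^2)\ge\tfrac{25}{24}(1-q(1))\ge1-q(1)+\gamma/48.$$

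Now let $s\le2$ and write $\xi_i=\operatorname{sgn}Z_i$. We have $Q(t)=Q(0)\,\mathbb E\prod_i(1-\gamma x_i\xi_i)$. By (2), for $t<1$ the derivative of this expectation is
$$\frac{2\gamma^2}{\pi}\sum_{i<j}\frac{x_ix_j\Gamma_{ij}}{\sqrt{1-t^2\Gamma_{ij}^2}}\;\mathbb E\Big[\prod_{k\ne i,j}(1-\gamma x_k\xi_k)\,\Big|\,Z_i=Z_j=0\Big].$$
The conditional law is invariant under $Z\mapsto-Z$, so we may average the product with its reflection. By AM–GM, this average is at least $\mu=(1-\sum_kx_k^2)_+^{1/2}$. Only terms of even degree survive in it, so it is at most $\cosh s$.

Integrate over $t$, using $y\le\arcsin y\le\pi y/2$ on $[0,1]$ and $x_ix_j\Gamma_{ij}=u_iu_jx_{ij}-u_i^3u_j^3$. For either sign of $\Gamma_{ij}$, the pair contributes at most
$$\gamma^2\Big(u_iu_jx_{ij}\cosh s-\frac{2\mu}{\pi}u_i^3u_j^3\Big).$$
Since $\Delta\ge0$, it follows that
$$\bar Q\le Q(0)\exp\Big[\frac{\gamma^2}6\Big(\frac{s\sigma\cosh s}2-\frac{\mu N}\pi\Big)\Big].$$
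Now apply (1), $q(s)\le q(z)e^{-\gamma\sigma}$ and $s\cosh s\le8$ to obtain
$$\bar Q\le q(z)\exp\Big[-\gamma^2\Big(\frac\sigma3+\frac v2+\frac{\mu N}{6\pi}\Big)\Big].\tag{4}$$

On $[0,1]$ we have $q''\ge\gamma^2(1-1/p)^{p-1}\ge\gamma^2/e$. Therefore
$$1-q(z)\ge z(1-q(1))+\gamma^2z(1-z)/(2e),$$
which settles the case $z\le0.9$.

For $z>0.9$, we claim that the sum in parentheses in (4) is at least $1/(110p)$. This is clear if $\sigma$ or $v$ is at least $1/(10p)$. Otherwise $0.9\le s\le1.05$ and $v\le0.05$. Then $\mu\ge0.63$, and Lemma 4.1(b) gives
$$N\ge(s/p)(s^2/2-3v/2)\ge0.297/p,$$
which proves the claim. As $q(z)\ge1/4$, we conclude that $\bar Q\le q(z)-\gamma^2/(500p)$. □

### 4.4 Exponential Rule

Fix a small $\zeta>0$, and call keyword $i$ active if $0<x_i\le\zeta$. Let
$$w(g)=\frac{w_0\,e^{5g}}{1+\sqrt\zeta\,e^{5g}},$$
where $w_0$ is chosen so that $\mathbb Ew(G)=1$. The *exponential rule* takes
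$$\theta=\frac{2}{\gamma\,(\mathbb Ew'(G))^2},$$
and, for $0<x\le\zeta$,
$$h(x,g)=\gamma x\,w(g),\qquad a(x)=\sqrt{\frac{1-\gamma x}{1-x}}.$$
For other $x$, it takes $h(x,g)=\gamma x$ and $a(x)=0$. Nothing in the rule depends on $p$.

Write $W_b(g)=e^{bg-b^2/2}$. As $\zeta\to0$, we have $w_0\to e^{-25/2}$ and $w^{(k)}\to5^kW_5$ pointwise for $k=0,1,2$. These three functions are bounded by an absolute constant times $e^{5g}$, so their Gaussian moments converge too. For small $\zeta$ and $\gamma\ge1-\zeta$, the rule is therefore well defined, and $h\le\sqrt\zeta$ on active keywords.

THEOREM 4.3. *There is $\zeta>0$ such that, for every $\gamma\in[1-\zeta,1]$, every $p\ge\zeta^{-2}$ and every distribution of $A$, the exponential rule satisfies*
$$1-\bar Q\ge z(1-\lambda),\qquad\text{where }\lambda=\Big(1-\frac\gamma{p-1}\Big)^p.$$

PROOF. Suppose not, and take a sequence of counterexamples with $\zeta\to0$. Asymptotic notation refers to this sequence and is uniform in the keyword indices and in $t\in[0,1]$. We have $\gamma\to1$, $\lambda\to1/e$ and $\theta\to2/25$. Also, $a(x_i)\to1$ on active keywords.

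The independent branch alone gives $1-\bar Q\ge0.9(1-e^{-s})$ eventually. This is at least $0.69z$ if $s\le1/2$ or $s\ge3/2$. So we may assume $s\in[1/2,3/2]$. Passing to a subsequence, we may also assume that $s$, $z$ and $v$ converge.

**Step 1: the limits are $s=z=1$ and $v=0$.** Put $\Lambda(Z)=\iota+\sum_iu_i^2W_5(Z_i)$. Since $\mathbb E|\gamma w(G)-W_5(G)|\to0$,
$$Q(1)\le\mathbb Ee^{-\Lambda(Z)}+o(1).$$

We compare $Z$ with a Gaussian vector that has a single common factor. Call $A$ *large* if $|A|>\zeta^{-1/2}$. For active $i$, put
$$\chi_i=\big(\Pr[i\in A,\ A\text{ large}]/x_i\big)^{1/2},$$
and put $\chi_i=0$ otherwise. Then $\sum_ix_i\chi_i^2\le\sigma/(1-\sqrt\zeta)$. For distinct active $i,j$,
$$C_{ij}\le\chi_i\chi_j+\frac{\Pr[i,j\in A,\ A\text{ not large}]}{u_iu_j}+o(1).$$

Let $Z_i'=\chi_iG+\sqrt{1-\chi_i^2}\,G_i$, with independent standard Gaussians $G,G_1,\dots,G_p$. Along the interpolation from $Z'$ to $Z$, we have $0\le\mathbb E\,\partial_i\partial_je^{-\Lambda}=O(u_i^2u_j^2)$ for $i\ne j$. Moreover,
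$$\sum_{i\ne j}u_iu_j\Pr[i,j\in A,\ A\text{ not large}]\le\zeta\cdot\zeta^{-1/2}s=o(1).$$
Hence (2) gives $\mathbb Ee^{-\Lambda(Z)}\le\mathbb Ee^{-\Lambda(Z')}+o(1)$.

Given $G$, the mean of $\Lambda(Z')$ is $\sum_ix_iW_{5\chi_i}(G)$. Its expected conditional variance is $O(\sum_iu_i^4)=o(1)$. Replacing it by its conditional mean and applying Jensen's inequality gives
$$Q(1)\le\sum_i\frac{x_i}s\,\Psi(25\chi_i^2)+o(1),\qquad \Psi(b)=\mathbb Ee^{-sW_{\sqrt b}(G)}.\tag{5}$$

Gaussian integration by parts, followed by a shift of $G$, gives
$$\Psi'(b)=\tfrac12\mathbb E[Y^2e^{-Y}]=\tfrac s2\mathbb E[\tilde Ye^{-\tilde Y}],$$
where $Y=sW_{\sqrt b}(G)$ and $\tilde Y=se^{\sqrt bG+b/2}$. Thus $\Psi(b)\le e^{-s}+sb/(2e)$.

If $s\ge1$, we can do better. On the event $G\ge0$, use the bound $\exp(y-e^y)\le e^{-1-y^2/2}$, valid for $y\ge0$. This gives $\Psi'(b)\le\frac s{4e}(1+(1+b)^{-1/2})$, and so
$$\Psi(b)\le e^{-s}+\frac s{4e}\big(b+2\sqrt{1+b}-2\big).$$

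Both upper bounds on $\Psi$ are concave and increasing in $b$. Substitute them in (5), use (1), and pass to the limit. The limiting values of a sequence of counterexamples must satisfy
$$1-(1-1/e)z\le e^{-s}+\Theta_s(\sigma)-\tfrac{23}{25}e^{-s}(1-e^{-v/2}),\tag{6}$$
where $\Theta_s(\sigma)=\sigma/e$ if $s\le1$, and
$$\Theta_s(\sigma)=\frac\sigma e\Big(\frac12+\frac1{1+\sqrt{1+25\sigma/s}}\Big)\quad\text{if }s>1.$$

Suppose $s=1+y$ with $0<y\le1/2$. Then $25y/(1+y)\ge4y/(1-y)^2$, so $\sqrt{1+25y/s}\ge(1+y)/(1-y)$. Consequently,
$$\Theta_s(y)\le(y-y^2/2)/e<1/e-e^{-s}.$$
The slope of $\Theta_s$ is at most $1/e$, and $\sigma=y+(1-z)$. The right side of (6) is therefore less than $1/e+(1-z)/e$, which contradicts (6).

So $s\le1$, and
$$e^{-s}+(s-z)/e\le e^{-z}\le1-(1-1/e)z.$$
Equality throughout requires $s=z\in\{0,1\}$. As $s\ge1/2$, (6) forces $s=z=1$ and $v=0$.

**Step 2: the first-order terms.** Return to the sequence, and put
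$$d=s-\frac p{p-1},\qquad D=\Delta+v+(1-z),\qquad\eta=\sigma+\frac1p.$$
All three tend to zero. An inactive keyword with $x_i>0$ has $x_i>\zeta\ge2m$. Hence $v\ge\zeta\iota/4$, and
$$\iota/p\le4\zeta v=o(v).\tag{7}$$

For symmetric arrays indexed by pairs of distinct active keywords, define
$$\langle X,Y\rangle=\sum_{i\ne j}u_i^2u_j^2X_{ij}Y_{ij}.$$
Let $\|\cdot\|$ be the associated norm, and let $J$ be the all-ones array. By Lemma 4.1(a),
$$\|\Gamma\|\le\sqrt2\,\sigma+\sum_ix_i^2=O(\eta+v).\tag{8}$$
Also $\|C-\Gamma\|=o(\|\Gamma\|)$, because $a(x_i)\to1$.

Let $I=\langle\Gamma,J\rangle=s\sigma-\Delta-N$ and $I_0(s)=s(s-1)-(p-1)s^3/p^2$. At $s_*=p/(p-1)$,
$$I_0(s_*)=0,\qquad I_0'(s_*)=1-\frac1{p-1}.$$
Lemma 4.1(b) and (7) give
$$I\le I_0(s)+(1-z)-\Delta+o(D),\qquad I=(1+o(1))d+O(D).\tag{9}$$

Put $\kappa(x)=[(1-x)(1-\gamma x)]^{-1/2}$. By (2) and the choice of $\theta$ and $a$,
$$\theta Q'(0)=\gamma Q(0)\sum_{i\ne j}u_i^2u_j^2\,\Gamma_{ij}\,\kappa(x_i)\kappa(x_j).$$
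By Cauchy–Schwarz, replacing $\kappa(x_i)\kappa(x_j)$ with $\kappa(m)^2$ changes this by $O(\|\Gamma\|\sqrt{\zeta v})=o(\|\Gamma\|^2+D)$. By (1), (9) and $1+y\le e^y$,
$$Q(0)\big(1+\gamma\kappa(m)^2I\big)\le\exp\big[\varphi(s)+(1-z)-\Delta-v/2+o(D)\big],$$
where
$$\varphi(s)=p\ln(1-\gamma s/p)+\gamma\kappa(s/p)^2I_0(s).$$

We have $\varphi(s_*)=\ln\lambda$. Writing $x_*=1/(p-1)$, we also have
$$\varphi'(s_*)=-\frac{\gamma}{1-\gamma x_*}+\gamma\kappa(x_*)^2(1-x_*)=0.$$
This cancellation is exact for every $p$ and $\gamma$, and it is the reason for our choice of $a$. Between $s$ and $s_*$ we have $\varphi''=2+o(1)$. Hence $\varphi(s)=\ln\lambda+(1+o(1))d^2$.

Taylor's formula gives
$$\bar Q=Q(0)+\theta Q'(0)+\mathcal R,\qquad \mathcal R=\theta\int_0^1(1-t)Q''(t)\,dt.$$
A counterexample has $\bar Q>\lambda+(1-\lambda)(1-z)$. Combining these estimates, and using $\lambda\to1/e$ and $e-2>1/2$, we obtain
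$$0<\frac{d^2-D/2}{e}+\mathcal R+o\big(d^2+D+\|\Gamma\|^2\big).\tag{10}$$

**Step 3: the remainder.** Write $h_i=h(x_i,Z_i)$, let primes denote derivatives in $Z_i$, and put $\Pi_S=\prod_{l\notin S}(1-h_l)$. Applying (2) twice gives $Q''(t)=H_t(C,C)$, where
$$\begin{aligned}H_t(X,Y)=\mathbb E\Big[\;&\tfrac14\sum X_{ij}Y_{kl}\,h_i'h_j'h_k'h_l'\,\Pi_{ijkl}-\sum X_{ij}Y_{ik}\,h_i''h_j'h_k'\,\Pi_{ijk}\\&+\tfrac12\sum X_{ij}Y_{ij}\,h_i''h_j''\,\Pi_{ij}\Big].\end{aligned}$$
Each sum runs over ordered tuples of distinct active indices. By Hölder's inequality, each product of derivatives has expected absolute value at most a constant times the product of the corresponding $u_i^2$. Cauchy–Schwarz then gives
$$|H_t(X,Y)|=O(\|X\|\,\|Y\|).\tag{11}$$

Since $d=O(\eta+D)$, equations (8), (10) and (11) imply $D=O(\eta^2)$. By Lemma 4.1(a) and (7),
$$\iota\eta\le\Delta+o(v)=O(\eta^2).$$
Hence $\iota\to0$ and $\|J\|\to1$.

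Next we show that $C$ is nearly constant. For active $i,j$, the number $u_iu_j$ lies between $x_i$ and $x_j$, so
$$\sum_{i\ne j}u_i^2u_j^2(u_iu_j-m)^2\le2s\zeta v.$$
Together with Lemma 4.1(a), this gives $\|\Gamma-bJ\|=o(\sqrt D)$ for $b=b_1-m$. Taking the inner product with $J$ and using (9), we get $b=(1+o(1))d+o(\sqrt D)$. Thus
$$\|C-dJ\|=o(|d|+\sqrt D),\qquad\|\Gamma\|^2=O(d^2+D).$$
By (11), $H_t(C,C)=d^2H_t(J,J)+o(d^2+D)$.

It remains to evaluate $H_t(J,J)$. For $k=0,1,2$, let $\Lambda_k=\sum_{i\text{ active}}h_i^{(k)}$. Its mean tends to $5^k$. By (3), its variance is $O(\zeta+\|C\|)=o(1)$. Each of its moments is bounded along the sequence.

Since $\iota\to0$ and $\max_ih_i\to0$, the products $\Pi_S$ tend to $1/e$ in probability, simultaneously for all $|S|\le4$. Allowing repeated indices changes the expected sums by $O(\sum_iu_i^4)=o(1)$. Therefore
$$H_t(J,J)=\frac1e\,\mathbb E\Big[\tfrac14\Lambda_1^4-\Lambda_2\Lambda_1^2+\tfrac12\Lambda_2^2\Big]+o(1)=-\frac{625}{4e}+o(1).$$
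It follows that $\mathcal R=-\frac{25}{4e}d^2+o(d^2+D)$. Now (10) reads
$$0<-\frac1e\Big(\frac{21}4d^2+\frac D2\Big)+o(d^2+D),$$
which is impossible. □

## 5. KEYWORD SELECTION PROBLEM

We now return to whole instances. We first prove the upper bound on the rate and then give the algorithm.

**Hardness** We use the following result of Anand and Lee [2, Theorem 3.1]. Assume the Unique Games Conjecture, and fix $p\ge3$ and $\varepsilon>0$. Then it is NP-hard to distinguish two kinds of $p$-uniform hypergraphs.

- *Yes*: some $1/(p-1)$ fraction of the vertices meets at least a $1-\varepsilon$ fraction of the edges.
- *No*: for all $y\in[0,1]$, every $y$ fraction of the vertices meets at most a $1-(1-y)^p+\varepsilon$ fraction of the edges.

THEOREM 5.1. *Assume the Unique Games Conjecture. For every rational $c\in(0,1/2]$ and all $\varepsilon,\delta>0$, it is NP-hard to achieve the rate $\rho_1(c)+\varepsilon$ on $(c,\delta)$-dense instances.*

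PROOF. Let $p_1=r+1$ and $p_2=r+2$. Choose rational $\nu_1,\nu_2\ge0$ with $\nu_1+\nu_2=1$ and $\sum_l\nu_l/(p_l-1)=c$. Put
$$y_l=\alpha_1c+\frac{1-\alpha_1}{p_l-1},\qquad\phi_l(y)=1-(1-y)^{p_l}.$$
Then $\sum_l\nu_ly_l=c$, and $\phi_l(y_l)=\rho_1(c)$ for both $l$. Let $\mu_l$ be proportional to $\nu_l/\phi_l'(y_l)$, with $\mu_1+\mu_2=1$.

Apply the reductions for $p_1$ and $p_2$ to the same SAT formula. Take disjoint copies of the two hypergraphs so that type $l$ holds a $\nu_l$ fraction of the vertices. Repeat edges so that its share of the edges is within $\varepsilon$ of $\mu_l$. Treat vertices as keywords and edges as target tweets. Set $M=c|K|$, which we may assume is an integer, and make $B$ large enough to be irrelevant. The instance is then $(c,\delta)$-dense.

In the yes case, $\mathrm{OPT}\ge(1-\varepsilon)|R|$. In the no case, suppose a solution takes a fraction $y_l'$ of the keywords of type $l$, so that $\sum_l\nu_ly_l'\le c$. Since $\phi_l$ is concave, the no-case bound also holds for a disjoint union of copies. The covered fraction is therefore at most
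$$\sum_l\mu_l\phi_l(y_l')+2\varepsilon\le\rho_1(c)+\sum_l\mu_l\phi_l'(y_l)(y_l'-y_l)+2\varepsilon\le\rho_1(c)+2\varepsilon.$$
Rescaling $\varepsilon$ completes the proof. □

**Selection Algorithm** Fix $\alpha\in(0,1)$, a rule with the corresponding parameter $\gamma$, and a target rate $\rho<1$. Choose a constant $p_{\max}$ with $(1-\beta)^{p_{\max}}\le1-\rho$. Call a target tweet *long* if its length exceeds $p_{\max}$. The top-up alone covers a long tweet with probability at least $\rho$.

Normalize the costs as $\omega_i^{(1)}=1/M$ and $\omega_i^{(2)}=|V(i)|/B$, and put $\omega_i=\omega_i^{(1)}+\omega_i^{(2)}$. If $M<1/\delta$, then $|K|<1/(c\delta)$ and we solve the instance exhaustively. So we may assume $\omega_i^{(l)}\le\delta$ for $l=1,2$. The constants $\xi>0$ and $\tau\in\mathbb N$ are chosen below.

The relaxation has a distribution of 0/1 variables $(X_i)_{i\in S}$ for every $S\subseteq K$ with $|S|\le\tau+p_{\max}+2$. These distributions agree on intersections. For every event $\mathcal F$ that fixes at most $\tau$ variables, we impose two conditions.

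- $\mathbb E\big[\mathbf 1_{\mathcal F}(1-\sum_i\omega_i^{(l)}X_i)\big]\ge0$ for $l=1,2$, with the expectation taken term by term.
- The matrix $(\mathbb E[\mathbf 1_{\mathcal F}X_iX_j])$ is positive semidefinite. It is indexed by the unfixed keywords and an extra index $0$, with $X_0=1$.

The objective is the number of long tweets plus the sum of $z$ over the other target tweets. Its optimum is at least $\mathrm{OPT}$.

**Algorithm 1** DenseSelection

1. Solve the relaxation to within an additive $\varepsilon$.
2. Repeat at most $\tau$ times. If some $j$ has $\sum_i\omega_ix_i\Gamma_{ij}^2>\xi$, sample $X_j$ from its current marginal and condition on the outcome. If there is no such $j$, leave the loop.
3. Apply the rule to the current moments, and top up.
4. Discard each selected keyword independently with probability $\varepsilon$.
5. Return the remaining set if it is feasible, and $\emptyset$ otherwise.

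**Complexity** The relaxation has polynomial size. We take $\delta<1/(4\tau)$, so independent variables with marginal $1/(4|K|)$ give a strictly feasible point. The ellipsoid method then performs Step 1 in polynomial time. We describe the sampling in exact arithmetic. Inverse-polynomial precision makes the additional loss arbitrarily small.

LEMMA 5.2. *Suppose that the rule followed by the top-up covers every tweet with probability at least $\rho z$, for every length and every distribution of $A$. Then, for every $\varepsilon\in(0,1)$, there are $\xi,\tau,\delta$ for which Algorithm 1 has rate $\rho-3\varepsilon$ on $(c,\delta)$-dense instances.*

PROOF. Conditioning preserves each $z$ in expectation. The set left after Step 4 thus has expected value at least
$$(1-\varepsilon)\rho(\mathrm{OPT}-\varepsilon)\ge(\rho-2\varepsilon)\mathrm{OPT}.$$
Since $\sum_i\omega_i\le2/c$ and $\omega_i\le1/2$, greedy packing splits $K$ into at most $5/c$ feasible sets. Hence $|R|\le5\,\mathrm{OPT}/c$. It therefore suffices to show that Step 5 rejects with probability at most $\varepsilon c/5$.

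Throughout Step 2 we have $\sum_i\omega_ix_i\le2$, so the potential $\sum_i\omega_ix_i^2$ lies in $[0,2]$. Conditioning on the chosen $X_j$ increases its expectation by
$$\sum_i\omega_i\frac{(x_{ij}-x_ix_j)^2}{x_j(1-x_j)}\ge\sum_i\omega_ix_i\Gamma_{ij}^2>\xi.$$
The expected number of rounds is thus at most $2/\xi$. All $\tau$ rounds are used with probability at most $2/(\xi\tau)$.

Suppose the loop ends earlier, and fix the resulting moments. By Cauchy–Schwarz,
$$\sum_{i,j}\omega_i\omega_jx_ix_j|\Gamma_{ij}|\le\sqrt{4\cdot2\xi}\le3\sqrt\xi.$$
Let $Y_i$ indicate that keyword $i$ survives Step 4. For either outcome of the rule's coin,
$$\mathbb EY_i=(1-\varepsilon)\big(\alpha c+(1-\alpha)x_i\big).$$
By density, each normalized cost $\sum_i\omega_i^{(l)}Y_i$ has mean at most $1-\varepsilon$.

For $i\ne j$, (3) gives $|\operatorname{Cov}(Y_i,Y_j)|\le4\bar h^2x_ix_j|\Gamma_{ij}|$. Each normalized cost therefore has variance at most $\delta+12\bar h^2\sqrt\xi$. By Chebyshev's inequality, the total rejection probability is at most
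$$\frac2{\xi\tau}+\frac{2(\delta+12\bar h^2\sqrt\xi)}{\varepsilon^2}.$$
Choosing first $\xi$, then $\tau$, and then $\delta$ makes this at most $\varepsilon c/5$. □

**Approximation Rate** We can now prove the main result.

THEOREM 5.3.

*(a) For every rational $c\in(0,1)$, there are $\eta,\delta>0$ and a randomized polynomial-time algorithm with rate $\rho_0(c)+\eta$ on $(c,\delta)$-dense instances.*

*(b) There is an absolute constant $c_0>0$ with the following property. For every rational $c\in(0,c_0]$ and every $\varepsilon>0$, there are $\delta>0$ and a randomized polynomial-time algorithm with rate $\rho_1(c)-\varepsilon$ on $(c,\delta)$-dense instances.*

PROOF. Suppose a rule covers a tweet of length $p$ with probability at least $zg$. After the top-up, the probability is at least
$$1-(1-\beta)^p(1-zg)\ge z\big[1-(1-\beta)^p(1-g)\big].\tag{12}$$
By Lemma 5.2, it suffices to bound the bracket from below, uniformly in $p$.

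(a) Use the sign rule with $\alpha\in[\alpha_0/2,\alpha_0)$. There are three ranges of $p$.

- For $p=1$, the bracket is $1-F_{0,1}(\alpha)=1-\alpha(1-c)$. This exceeds $\rho_0(c)$, by Lemma 3.1 and because $\alpha<\alpha_0$.
- For all $p$ above a constant depending only on $c$, the bracket is at least $1-(1-\alpha_0c/2)^p\ge(1+\rho_0(c))/2$.
- For the finitely many remaining $p\ge2$, Theorem 4.2 gives the bracket
$$1-F_{0,p}(\alpha)+\frac{(1-\beta)^p\gamma^2}{500p}.$$
By Lemma 3.1, this strictly exceeds $\rho_0(c)$ at $\alpha=\alpha_0$. By continuity, it does so for nearby $\alpha$ as well.

Taking $\alpha$ slightly below $\alpha_0$ makes the infimum over $p$ strictly larger than $\rho_0(c)$. Now apply Lemma 5.2 with a small enough $\varepsilon$.

(b) Fix $\zeta$ from Theorem 4.3, and let $p_0=\lceil\zeta^{-2}\rceil$. Use the exponential rule with $\alpha=\alpha_1$. By Lemma 3.1, $\gamma\to1$ as $c\to0$, so Theorem 4.3 applies for all small $c$.

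For $p\ge p_0$, the bracket in (12) is
$$1-(1-\beta)^p\Big(1-\frac\gamma{p-1}\Big)^p=1-F_{1,p-1}(\alpha_1)\ge\rho_1(c).$$

For $p<p_0$, pad the tweet to length $p_0$ with dummy keywords having $x_i=0$. The rule never selects them. Even without the top-up, it therefore covers the tweet with probability at least
$$z\Big[1-\Big(1-\frac\gamma{p_0-1}\Big)^{p_0}\Big].$$
As $c\to0$, this bracket tends to a constant strictly above $1-1/e$, whereas $\rho_1(c)\to1-1/e$. It is thus at least $\rho_1(c)$ for all small $c$. Lemma 5.2, applied with $\varepsilon/3$, completes the proof. □

By Theorem 5.1, the constant $\rho_1(c)$ in part (b) cannot be increased, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 6. CONCLUSION

We studied keyword selection when both constraints admit a fixed rational fraction $c$ of the vocabulary and each keyword has low volume relative to the budget. At every such density, semidefinite rounding beats the linear programming rate $\rho_0(c)$. At every sufficiently small density, the best possible rate is $\rho_1(c)$ under the Unique Games Conjecture. Its gain over $1-1/e$ is asymptotically three times the previously known gain. An explicit value of $c_0$, the optimal rate at larger densities, and an algorithm fast enough for a live stream remain open.
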